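# Efficient universal coding and model estimation for typical finite-state sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known codes that attain Rissanen's bound for unifilar finite-state sources of unknown structure search through all machines. We show that for typical parameters this search is unnecessary, whatever the machine. We construct a sequential code that uses $O(n^{1+\varepsilon})$ arithmetic operations on $n$ symbols. For every $k$-state machine on $\alpha$ letters and most parameter values, its redundancy is at most $\frac12(\alpha-1)k\log n+k^{O(\log\log k)}$ for all $n$. For almost all machines the last term is polynomial in $k$. The code rests on an on-line estimator which reconstructs the machine from a single sequence and knows the current state at all but polynomially many instants. No reset, synchronizing word or mixing condition is assumed. If learning noisy parities is hard, some parameter values must be excluded.

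*AMS Subject Classification:* Primary 94A29, 62B10; secondary 68Q32, 62M05.

*Key words:* Universal coding; finite-state sources; model estimation; computational complexity; smoothed analysis.

## 1. Introduction

A unifilar finite-state (FS) source with $k$ states and $\alpha$ letters has $(\alpha-1)k$ free parameters. By Rissanen's bound (Rissanen, 1984, 1986), for an ergodic machine and almost all parameters, a code must have redundancy about $\frac12(\alpha-1)k\log n$ on $n$ symbols. Weinberger and Feder (1994) attained this rate sequentially without knowledge of the machine, and Weinberger et al. (1994) attained it for every individual sequence. Both constructions examine all machines, and there are $k^{\Theta(k)}$ with $k$ states. Weinberger and Feder end their paper by observing that this confines the result to theory, whereas tree sources admit efficient universal codes (Weinberger et al., 1995; Willems et al., 1995). This paper addresses that obstacle.

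A code can always be made fast by ignoring the $k$-state machines until $n$ reaches $k^{\Theta(k)}$. Its redundancy is then at most

$$\frac{(\alpha-1)k}{2}\log n+g(k),\qquad g(k)=k^{O(k)}. \tag{1}$$

The real question is how small $g(k)$ can be for a fast code. In the worst case little can be expected, because FS sources can express noisy parities (Kearns et al., 1994). Rissanen's bound, however, concerns a given machine and *most* parameter values. We show that in this setting $g(k)$ can be reduced to $k^{O(\log\log k)}$ for every machine, and to $k^{O(1)}$ for almost every machine. The results also hold when arbitrary parameters are subjected to a small random perturbation.

Earlier efficient methods need additional structure. State merging (Ron et al., 1998; Clark and Thollard, 2004) learns distinguishable automata from independent strings, so the source must be reset. Rudich (1985) uses a single sequence, but identifies the machine only in the limit. Freund et al. (1997a) introduced the model of an arbitrary graph with random labels, and learned it in polynomial time, also without reset. There the walk is driven by external random inputs and the labels are seen without noise. Sharan et al. (2017) learn hidden Markov models with random outputs when the transition matrix is well conditioned, has little mass on short cycles, and has degree much smaller than the alphabet. For general hidden Markov models, the polynomial-time predictors of Sharan et al. (2018) and Han et al. (2024) have guarantees that improve only logarithmically with $n$, and the optimal predictor of Han et al. takes time $n^{O(k^2)}$. We know of no published subexponential bound on $g(k)$ that covers arbitrary machines.

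The main difficulty is to find the current state of a machine that has not yet been learned. A window of data carrying $O(\log k)$ bits of information suffices to separate the true state from the others, and it involves only a small fragment of the machine. But most candidate fragments are spurious, and we cannot tell which. We let all fragments bet against one forecaster, and we use that forecaster's own past probabilities as the reference in a likelihood ratio test. This forces the forecaster to predict almost as if it knew the state. Its prediction then serves as a name for the state, and replaces the reset.

Section 2 describes typical sources. Section 3 states and proves the main result. Section 4 discusses its limits.

## 2. Typical finite-state sources

Let $A$ be an alphabet of $\alpha\ge2$ letters. A machine $F$ consists of a set $S$ of $k$ states and a next-state function $f:S\times A\to S$. We write $sw$ for the state reached from $s$ on reading the word $w$. A parameter $\theta=(p_s)_{s\in S}$ gives each state a distribution on $A$. In state $s_t$ the source emits $x_{t+1}$ with law $p_{s_t}$ and moves to $s_{t+1}=f(s_t,x_{t+1})$. The initial state is arbitrary, and $F$ need not be irreducible. The probability of emitting $w$ from $s$ is $P_s(w)$.

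Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. A sequential code is identified with a process $U$, and its redundancy is

$$\rho_n(U)=E\log\frac{P_{s_0}(x_1^n)}{U(x_1^n)}.$$

Let $n\hat H(x_1^n|F)=\min_\theta[-\log P_{s_0}(x_1^n)]$. We use the bound of Krichevsky and Trofimov (1981): their add-one-half (KT) rule, run separately at each state of $F$, codes every $x_1^n$ with at most

$$n\hat H(x_1^n|F)+\frac{(\alpha-1)k}{2}\log n+O(k) \tag{2}$$

bits.

Fix $\lambda\ge1$. A *$\lambda$-prior* makes the vectors $p_s$ independent, each with a Dirichlet law whose $\alpha$ parameters lie in $[\frac12,\lambda]$. These parameters may depend on $F$ and $s$ in any way. Normalized Lebesgue measure is one example. The choice $\frac12+(\lambda-\frac12)p_s^*(a)$ gives a perturbation of size $O(\lambda^{-1/2})$ of an arbitrary source $(p_s^*)$.

The letter $C$ denotes constants depending only on $\alpha$, $\lambda$ and the number $\varepsilon$ of Theorem 1. Throughout, $K$ is a power of two with $K\ge k^8$ and $K\ge K_0$, where $K_0$ is a sufficiently large such constant. Put

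$$T=K^3,\qquad G=K^{20},\qquad c=\frac1{24\alpha\lambda},\qquad C_0=\lceil83/c\rceil,\qquad m=C_0\log K.$$

We measure a word by the information it carries about $\theta$. Let $z_0=s,z_1,\dots,z_j$ be the path of a word $w$ of length $j$. Let $\nu_i$ be the number of indices $i'\le i$ with $z_{i'}=z_i$, and define

$$I_s(w)=\sum_{i<j}\frac1{\nu_i}.$$

Equivalently, $I_s(w)=\sum_z h(n_z)$, where $n_z$ letters are read at $z$ and $h(n)=1+\frac12+\dots+\frac1n$. We call $w$

- *informative* for $s$ if $I_s(w)\ge m$ or $|w|\ge T$;
- *short* for $s$ if $I_s(w)<m+1$ and $|w|\le T$;
- an *epoch* of $s$ if it is informative and none of its proper prefixes is.

Epochs and uninformative words are short. None of these notions depends on $\theta$.

The *trace* of $w$ from $s$ is the subgraph of states and letter-labelled edges on its path. The trace of a short word has at most $m+1$ vertices. It is determined by listing, in breadth-first order from $s$, which edges it contains. Hence short words have at most $2^{\alpha(m+1)}$ traces from $s$.

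The *excess* of a trace is the number of its edges outside a spanning tree. Let $\xi(F,K)$ be the largest excess of the trace of a short word. Always

$$\xi(F,K)\le\alpha(m+1). \tag{3}$$

A source is *$K$-regular* if the following conditions hold, with a constant $C_1$ fixed in the next proof.

**(R1)** $p_s(a)\ge1/K$ for all $s,a$, and $\|p_s-p_{s'}\|\ge1/K$ for all $s\ne s'$.

**(R2)** For all $s,s'$,
$$\sum_{w\text{ epoch of }s,\ sw\ne s'w}\sqrt{P_s(w)P_{s'}(w)}\le G^{-4}.$$

**(R3)** $\sum_z\sum_a\log(1/p_z(a))\le C_1m$ whenever $z$ ranges over the trace of a short word.

An observer who knows an FS source learns its state asymptotically (Travers and Crutchfield, 2011). Condition (R2) is a quantitative form of this property, and the next lemma shows that it is typical for every graph.

**Lemma 1.** *For every machine with $k\le K^{1/8}$ states and every $\lambda$-prior, the source is $K$-regular with probability at least $1-K^{-1/8}$.*

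**Proof.** Each $p_s(a)$ has density at most $C/\sqrt{x(1-x)}$. It therefore falls in a given interval of length $2/K$ with probability at most $CK^{-1/2}$. So (R1) fails with probability at most $Ck^2K^{-1/2}\le CK^{-1/4}$.

Next, $E\prod_ap_z(a)^{-1/4}\le C$. By Markov's inequality and a union bound over traces, (R3) fails with probability at most $k2^{\alpha(m+1)}C^{m+1}2^{-C_1m/4}$. This is at most $1/K$ when $C_1$ is large enough.

For (R2) we use an inequality proved in the Appendix. If $p$ is Dirichlet with parameters that are at least $\frac12$ and have sum $\nu$, then

$$\sum_a\Big(E\sqrt{p(a)}\Big)^2\le1-\frac1{12\nu}. \tag{4}$$

Fix $s,s'$ and let $\psi(w)=E\sqrt{P_s(w)P_{s'}(w)}$, the expectation being over the prior. Let $n_z$ count the letters read at $z$ by the two paths together, and put $J(w)=\sum_zh(n_z)\ge I_s(w)$.

Reweight the prior by $\sqrt{P_s(w)P_{s'}(w)}$. The vectors $p_z$ remain independent and Dirichlet, and the parameter sum at $z$ is at most $\alpha\lambda+n_z/2\le\alpha\lambda(n_z+1)$. Write $E_w$ for expectation under this law. If $z=sw$ and $y=s'w$ differ, then independence, the Cauchy–Schwarz inequality and (4) give

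$$\sum_a\frac{\psi(wa)}{\psi(w)}=\sum_aE_w\sqrt{p_z(a)}\;E_w\sqrt{p_y(a)}\le\exp\Big(-\frac c{n_z+1}-\frac c{n_y+1}\Big).$$

For every $a$, the exponent equals $-c[J(wa)-J(w)]$. Paths that have met never separate. Hence the weight $\psi(w)e^{cJ(w)}1\{sw\ne s'w\}$ is at least the total weight of the one-letter extensions of $w$, and its sum over any finite prefix-free set is at most 1.

It follows that the epochs with $I_s(w)\ge m$ contribute at most $e^{-cm}\le K^{-83}$ to the expectation of the sum in (R2). Except with probability $2k^2K^{-3}$, they contribute at most $G^{-4}/2$ for all pairs $s,s'$.

The remaining epochs have length $T$. Under (R1), distinct states satisfy

$$\sum_a\sqrt{p_z(a)p_y(a)}\le1-\tfrac18\|p_z-p_y\|^2\le1-\frac1{8K^2}.$$

These epochs therefore contribute at most $e^{-K/8}\le G^{-4}/2$. The three failure probabilities add up to at most $K^{-1/8}$. □

## 3. The main result

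For $0<\delta\le\frac14$, write

$$\Lambda(k,\delta)=(k/\delta)^{C\log\log(k/\delta)}.$$

An operation is an arithmetic operation or comparison on rational numbers. All numbers that occur have polynomial length, so the process $U$ below is also exactly computable in polynomial time in the bit model.

**Theorem 1.** *For every $\varepsilon>0$ there is a process $U$, depending only on $\alpha$, $\lambda$ and $\varepsilon$, whose first $n$ conditional distributions are computed sequentially in $O(n^{1+\varepsilon})$ operations, and which has the following properties.*

*(a) For every machine with $k$ states, every $\lambda$-prior and every $\delta$, all parameters outside a set of prior probability $\delta$ satisfy*

$$\rho_n(U)\le\frac{(\alpha-1)k}{2}\log n+\Lambda(k,\delta)\qquad\text{for all }n.$$

*(b) For every machine $F$ with $k$ states and every sequence,*

$$-\log U(x_1^n)\le n\hat H(x_1^n|F)+\frac{(\alpha-1)k}{2}\log n+(2k)^{Ck}.$$

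Part (a) is the new assertion. Part (b) says that the guarantee (1) of exhaustive search is retained for the exceptional parameters.

**Theorem 2.** *Given $k$ and $\delta$, there is a randomized on-line estimator that uses $\Lambda(k,\delta)$ operations per symbol and maintains a graph and a current node. For every machine $F$ with at most $k$ states, every $\lambda$-prior, and all parameters outside a set of prior probability $\delta$, the following hold with probability at least $1-\delta$ over the entire infinite sequence.*

*(a) The graph is at all times a copy of a subgraph of $F$.*

*(b) The current node is the state of the source at all but $(k/\delta)^C$ instants.*

*(c) The graph contains every transition that the source has used more than $(k/\delta)^C$ times.*

**Theorem 3.** *Let $k\ge4$ and $\delta=1/k$. For all but a fraction $1/k$ of the $k^{\alpha k}$ next-state functions, Theorems 1(a) and 2 hold with $k^C$ in place of $\Lambda(k,\delta)$.*

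These theorems follow from two lemmas. Lemma 2 provides a forecaster that is accurate on a block of polynomial length. Lemma 3 turns it into an estimator that loses the state only finitely often. For an integer $0\le\xi\le\alpha(m+1)$, put

$$Q(K,\xi)=K^{C}(\log K)^{C\xi}.$$

**Lemma 2.** *Given $K$ and $\xi$, there are an integer $N\le K^C$ and a deterministic algorithm that computes vectors $B_t=B_t(x_1^t)\in[0,1]^A$, $0\le t<N$, with $Q(K,\xi)$ operations per symbol. For every $K$-regular source with $\xi(F,K)\le\xi$ and every initial state,*

$$\frac1N\sum_{t<N}E\|B_t-p_{s_t}\|^2\le K^{-13}.$$

**Proof.** *Step 1: records.* Fix a constant integer $b$ with $2^b\ge C_0$. Let $[p]_d$ be the vector $p$ with each entry truncated to $b+d$ significant binary digits. Truncation lowers an entry by a relative amount of at most $2^{1-b-d}$. It preserves the lower bound $1/K$, since $K$ is a power of two.

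For a word $w=w_1\cdots w_j$ with path $z_0=s,\dots,z_j$, define

$$q_i=[p_{z_i}]_{\lceil\log\nu_i\rceil}\quad(0\le i\le j),\qquad\tilde P_s(w)=\prod_{i<j}q_i(w_{i+1}).$$

Since $1-y\ge2^{-2y}$ on $[0,\frac12]$, we have $\log(P_s(w)/\tilde P_s(w))\le2^{2-b}I_s(w)$. Thus

$$P_s(w)/G\le\tilde P_s(w)\le P_s(w)\qquad\text{if $w$ is short for $s$.} \tag{5}$$

The *record* of $(s,w)$ is its trace, taken up to isomorphism, with the start and end vertices marked. Each vertex $z$ also carries a level $d_z=\lceil\log N_z\rceil$ and a label $[p_z]_{d_z}$, where $N_z$ is the number of occurrences of $z$ in $z_0,\dots,z_j$.

Let $\mathcal R_s$ be the set of records of words that are short for $s$. For these, $\sum_zd_z\le2\sum_zh(N_z)\le2(m+2)$. Counting traces, end vertices and levels gives

$$|\mathcal R_s|\le2^{(\alpha+4)(m+2)}\le K^C. \tag{6}$$

The algorithm does not know $\mathcal R_s$. It uses the family $\mathcal H$ of all objects of the same format that satisfy the following conditions:

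- there are at most $m+1$ vertices, all reachable from the start, and the excess is at most $\xi$;
- the levels sum to at most $2(m+2)$;
- each label has entries at least $1/K$ and sum at most 1;
- the sum of $\log(1/y)$ over all label entries $y$ is at most $C_1m+\alpha(m+1)$.

By (R1) and (R3), $\mathcal H$ contains every $\mathcal R_s$. A spanning tree directed away from the start, the tails and letters of the other edges, the end vertex, the levels, and the exponents and digits of the labels take $O(m)$ bits in all. The heads of the other edges can be chosen in at most $(m+1)^\xi$ ways. So $|\mathcal H|\le K^C(m+1)^\xi$, and $\mathcal H$ can be listed within the stated cost.

A record $H$ *matches* $w$ if the path of $w$ from the start vertex exists in $H$, uses every edge, finishes at the end vertex, and has visit counts giving the stated levels. The quantities $I$, $q_i$ and $\tilde P$ can then be computed from $H$ and $w$ alone, for $w$ and all its prefixes. If $H\in\mathcal R_s$ matches $w$, the path in $H$ is a copy of the path from $s$ in $F$, so $H$ is the record of $(s,w)$. Thus *each word that is short for $s$ is matched by exactly one member of $\mathcal R_s$*.

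*Step 2: the forecaster.* For a window $w=x_{u+1}^t$, write $B(w)=\prod_{i=u}^{t-1}B_i(x_{i+1})$. The *ratio* of $w$ with respect to a matching record is $\tilde P(w)/B(w)$.

At time $t$, each of a finite set of bettors announces a stake $\sigma_e\in[0,G]$ and a vector $q_e$. The stake is zero except in the following cases, in which $j\le t$ and $w$ consists of the last $j$ letters.

- *Bettor $(j,H)$*, for $0\le j<T$ and $H\in\mathcal H$. Suppose that $H$ matches $w$, that $w$ is uninformative, and that every prefix of $w$, including $w$, has ratio at most $G$. The bettor stakes the ratio of $w$ on the label of the end vertex.
- *Bettor $(j,H,\pi)$*, for $1\le j\le T$ and $H\in\mathcal H$. Here $\pi$ is any vector with sum at most 1 whose entries are multiples of $1/(KG)$ and at least $1/K$. Suppose that $H$ matches $w$, that $w$ is short and informative, and that its ratio is at least $G^{-2}$. The bettor stakes 1 on $\pi$.

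The gain of bettor $e$ at time $t$ is

$$Y_{e,t}=\sigma_e\Big(\frac{q_e(x_{t+1})}{B_t(x_{t+1})}-1\Big).$$

Each bettor has a weight $W_e$, initially 1, which is multiplied by $1+\eta Y_{e,t}$ after each step, where $\eta=1/(GK\sqrt N)$. The forecast $B_t$ is

$$\frac{\sum_eW_e\sigma_eq_e}{\sum_eW_e\sigma_e},$$

with each entry rounded up to a multiple of $1/(\alpha G)$. If all stakes vanish, $B_t$ is uniform.

This way of combining bettors is standard. The update is that of Cesa-Bianchi et al. (2007), and the use of stakes comes from specialist prediction and defensive forecasting (Freund et al., 1997b; Vovk et al., 2005). What matters here is the choice of bettors.

We have $1/K\le B_t(a)\le1$, $\sum_aB_t(a)\le1+1/G$ and $|Y_{e,t}|\le GK$. The choice of $B_t$ gives $\sum_eW_eY_{e,t}\le0$ for every letter, so the total weight never increases. There are at most $e^K$ bettors. Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain for every bettor and every sequence

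$$\sum_{t<N}Y_{e,t}\le\frac K\eta+\eta NG^2K^2\le2GK^2\sqrt N.$$

By (6), we can take $N\ge G$ to be a fixed even power of $K$ so large that

$$\text{any set of at most $T\,2^{(\alpha+4)(m+2)}$ bettors has total gain at most $N/G$.} \tag{7}$$

*Step 3: no state often beats the forecaster.* For $s\in S$ and $u\le t$, put

$$R(s,u,t)=\tilde P_s(x_{u+1}^t)/B(x_{u+1}^t).$$

For $u<N$, let $\tau=\tau(s,u)$ be the first $t\ge u$ at which $x_{u+1}^t$ is informative for $s$, or $R(s,u,t)>G$, or $t=N$.

For $u\le t<\tau$, the increment $R(s,u,t+1)-R(s,u,t)$ is the gain at time $t$ of bettor $(t-u,H)$, where $H$ is the record of $(s,x_{u+1}^t)$. By Step 1, every nonzero gain of a bettor $(j,H)$ with $H\in\mathcal R_s$ arises exactly once in this way. Telescoping and (7) give

$$\sum_{u<N}\big[R(s,u,\tau(s,u))-1\big]\le N/G.$$

Call $u$ *exceptional* if $R(s,u,\tau(s,u))>G$ for some $s$. There are at most $2kN/G$ exceptional times.

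Suppose that $u$ is not exceptional, and that $v=x_{u+1}^t$ is an epoch of $s_u$ or is uninformative for $s_u$. Then $R(s_u,u,t)\le G$, and (5) yields

$$P_{s_u}(v)\le G^2B(v). \tag{8}$$

*Step 4: the ratio test finds the state.* Let $t\ge T$, $1\le j\le T$, $u=t-j$ and $w=x_{u+1}^t$. Call the pair $(s,j)$ *awake* at $t$ if $w$ is short and informative for $s$ and $R(s,u,t)\ge G^{-2}$. Call it *false* if $sw\ne s_t$. For $t<T$ we use the same terms for pairs with $j\le t$.

Suppose that $(s,j)$ is awake and false, and that no time in $[t-T,t-1]$ is exceptional. Parse $w$ along the true path into $r\ge0$ consecutive epochs and an uninformative remainder. Applying (8) to each piece gives

$$P_s(w)\ge G^{-2}B(w)\ge G^{-2r-4}P_{s_u}(w).$$

Hence

$$P_{s_u}(w)\le G^{r+2}\sqrt{P_s(w)P_{s_u}(w)}. \tag{9}$$

Condition on $x_1^u$. Consider the words $w\in A^j$ that are informative for $s$, satisfy $sw\ne s_uw$, and contain exactly $r$ complete epochs along the path from $s_u$. We claim that the sum of $\sqrt{P_s(w)P_{s_u}(w)}$ over these words is at most $G^{-4\max(1,r)}$. Indeed, by Cauchy–Schwarz, the extensions of a given prefix to length $j$ contribute no more than the prefix does. For $r=0$, apply (R2) to the first epoch of $s$. For $r\ge1$, apply it successively to the $r$ epochs of the true path.

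By (9), the event under consideration has probability at most

$$\sum_{r\ge0}G^{r+2-4\max(1,r)}\le2/G. \tag{10}$$

We next show that for $t\ge T$ some pair is usually awake. As $j$ increases by one, $I_{s_{t-j}}(x_{t-j+1}^t)$ increases by at most 1. Hence for some $j\le T$ the window is both short and informative for its true starting state $s_u$. If $(s_u,j)$ is not awake, then (5) gives $B(w)>GP_{s_u}(w)$. For a fixed $j$, Markov's inequality bounds the probability of this inequality by $(1+1/G)^T/G\le2/G$. Thus

$$\Pr\{\text{no pair is awake at }t\}\le2T/G. \tag{11}$$

Call $t$ *good* if $t\ge T$, some pair is awake, and no awake pair is false. By Step 3, (10) and (11), the expected number of times that are not good is at most

$$T+\frac{2kTN}G+\frac{2kTN}G+\frac{2TN}G\le\frac{7kTN}G. \tag{12}$$

*Step 5: accuracy.* For $s\in S$ and $H\in\mathcal R_s$, let $z$ be the state of $F$ that corresponds to the end vertex. Let $\pi_{s,H}$ be $p_z$ rounded down to multiples of $1/(KG)$, so that $\pi_{s,H}\ge(1-1/G)p_z$.

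Let $Z_t$ be the sum of the gains at time $t$ of the bettors $(j,H,\pi_{s,H})$, over all $s$, $j$ and $H\in\mathcal R_s$. Applying (7) for each $s$ gives $\sum_tZ_t\le kN/G$.

By Step 1, $Z_t$ has one term for each awake pair, so it has at most $kT$ terms. Each term is at least $-1$. Writing $p=p_{s_t}$, we have

$$\sum_a\frac{p(a)^2}{B_t(a)}=\sum_a\frac{(p(a)-B_t(a))^2}{B_t(a)}+2-\sum_aB_t(a)\ge\|p-B_t\|^2+1-\frac1G.$$

So the term of an awake pair that is not false has conditional mean at least $\frac12\|p-B_t\|^2-2/G$, given $x_1^t$. Taking expectations and using (12),

$$\frac12E\sum_{t\text{ good}}\|p_{s_t}-B_t\|^2\le\frac{kN}G+\frac{2kTN}G+\frac{7k^2T^2N}G.$$

At all other times $\|p_{s_t}-B_t\|^2\le3$. The expected sum over all times is therefore at most $41k^2T^2N/G\le K^{-13}N$. □

We now use the forecaster in the role of a homing sequence (Rivest and Schapire, 1993), and combine it with state merging. Divide time into blocks of length $N$.

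A *tracker* is specified by an offset $\ell\in\{0,\dots,N-1\}$ and a phase $i\in\{0,\dots,K-1\}$. It owns the blocks whose index is $i$ modulo $K$. It keeps a graph, initially empty, whose nodes are named by vectors. To *look up* a vector $v$, it returns the first node whose name is within $1/(2K)$ of $v$, and creates a node named $v$ if there is none. It starts out lost and obeys three rules.

1. When lost, it waits for the start of a block that it owns. It runs the forecaster afresh for $\ell$ letters, looks up $B_\ell$, and makes the result its current node. We call this a *homing*.
2. At node $z$, on reading $a$, it follows the edge $(z,a)$ if this is present. Otherwise it reads one more letter, adds that letter to a sample kept for $(z,a)$, and becomes lost. When the sample reaches size $K^4$, it looks up the empirical distribution and creates the edge from $z$ to the resulting node.
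3. It performs at most $K^5$ homings. If it needs another, it stays lost.

A look-up is meant to name a state: the current state in rule 1, and the head of the edge in rule 2. It is *wrong* if its vector is farther than $1/(5K)$ from the distribution of that state. A tracker *succeeds* if it never makes a wrong look-up.

**Lemma 3.** *Consider a $K$-regular source with $\xi(F,K)\le\xi$, started in any state.*

*(a) A successful tracker satisfies (a)–(c) of Theorem 2, with $K^C$ in place of $(k/\delta)^C$.*

*(b) A tracker with a uniformly random offset succeeds with probability at least $1-1/K$.*

*(c) With probability at least $1-2^{-K}$, at least one of the $KN$ trackers succeeds.*

**Proof.** Until a wrong look-up occurs, two names for the same state are within $2/(5K)$ of each other. By (R1), names for different states are at least $3/(5K)$ apart. So the nodes correspond to distinct states, all edges are correct, and the current node is correct whenever there is one.

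Each departure from the graph adds a letter to one of at most $\alpha k$ samples. There are thus at most $\alpha kK^4<K^5$ departures, and the limit in rule 3 is never exceeded. Each period without a current node lasts at most $(K+2)N$ steps. Finally, a transition that has been used $K^4$ times from a current node is added to the graph. This proves (a).

Before the first wrong look-up, the letters sampled for a transition $(s,a)$ are selected on the basis of the past and have conditional law $p_{f(s,a)}$. By the Azuma–Hoeffding inequality, the probability that a given tracker makes its first wrong look-up under rule 2 is at most

$$2\alpha^2k\exp\big(-2K^2/(25\alpha^2)\big)\le2^{-K-1}/K. \tag{13}$$

Let $\beta(\ell)$ be the sum, over the $k$ initial states, of $\Pr\{\|B_\ell-p_{s_\ell}\|>1/(5K)\}$. By Lemma 2, the average of $\beta(\ell)$ over $\ell$ is at most $25kK^{-11}\le K^{-10}$. Given the past at the start of its block, a homing with offset $\ell$ is wrong with probability at most $\beta(\ell)$. A union bound over $K^5$ homings, together with (13), proves (b).

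For (c), fix $\ell$ with $\beta(\ell)\le K^{-10}$. The $K$ trackers with this offset perform at most $K^6$ homings, all in distinct blocks. The probability that at least $K$ of these are wrong is at most

$$\binom{K^6}{K}K^{-10K}\le(eK^{-5})^K\le2^{-K-1}.$$

If all $K$ trackers fail, then either this event occurs or one of them first errs under rule 2. Now (13) gives (c). □

**Proof of Theorem 2.** Let $K$ be the least power of two that is at least $\max\{K_0,(k/\delta)^8\}$, and let $\xi=\alpha(m+1)$. Then $Q(K,\xi)\le\Lambda(k,\delta)$. Run one tracker with a random offset, and apply (3), Lemma 1 and Lemma 3(a),(b). □

**Proof of Theorem 1.** A tracker defines a code, which uses the KT rule at the current node, and the uniform distribution when there is no current node. By (2) and Lemma 3(a), a successful tracker has, for every $t$, a code length that exceeds $-\log P_{s_0}(x_1^t)$ by at most

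$$\frac{(\alpha-1)k}{2}\log t+K^C. \tag{14}$$

We combine these codes by mixing, as in twice-universal coding (Ryabko, 1984), and delay each component until its cost is affordable. Put $r=\lceil3/\varepsilon\rceil$. Enlarge the constant in $Q$ to an integer so that $Q(K,\xi)$ bounds the cost per symbol of all $KN$ trackers together.

Let $V_{K,\xi}$ be uniform for the first $Q(K,\xi)^r$ symbols. From then on, let it be the equal mixture of the $KN$ tracker codes, started at that time. Let $V$ be the mixture of the $V_{K,\xi}$ with weights $K^{-1}2^{-\xi-2}$. The remaining weight, which is at least $\frac12$, goes to the uniform process.

For $q\ge1$, let $U_q$ follow $V$ up to time $t_q=(2q^{\alpha q+1})^r$. From then on, let it be the equal mixture of fresh KT codes for the $q^{\alpha q+1}$ machines on $q$ labelled states with a marked initial state. Define

$$U=\sum_{q\ge1}2^{-q}U_q.$$

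In each of the two mixtures, the components that have not yet switched coincide and are handled as one. By time $n$, the other components have $Q(K,\xi)\le n^{\varepsilon/3}$ or $2q^{\alpha q+1}\le n^{\varepsilon/3}$. There are $O(n^{2\varepsilon/3})$ of them, so the total cost is $O(n^{1+\varepsilon})$.

At time $t_k$, one of the machines in $U_k$ is $F$ in its current state. With $t=\min(n,t_k)$, (2) gives

$$-\log U(x_1^n)\le-\log V(x_1^t)+\min_\theta\big[-\log P_{s_t}(x_{t+1}^n)\big]+\frac{(\alpha-1)k}{2}\log n+Ck\log(2k). \tag{15}$$

Since $-\log V(x_1^t)\le1+t_k\log\alpha$, part (b) follows.

For (a), choose $K$ as in the proof of Theorem 2 and let $\xi=\xi(F,K)$. By Lemma 1, the source is $K$-regular outside a set of prior probability $\delta$. For such a source, Lemma 3(c) shows that some tracker in $V_{K,\xi}$ succeeds, except with probability $2^{-K}$. We use (14) when one succeeds and the uniform component otherwise. This gives

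$$\rho_t(V)\le\log(K^2N2^{\xi+2})+Q(K,\xi)^r\log\alpha+\frac{(\alpha-1)k}{2}\log t_k+K^C+2^{-K}(1+t_k\log\alpha).$$

Here $\log t_k\le Ck\log(2k)$ and $K\ge k^8$. Taking expectations in (15), we conclude that

$$\rho_n(U)\le\frac{(\alpha-1)k}{2}\log n+K^C(\log K)^{C\xi(F,K)}. \tag{16}$$

By (3), the last term is at most $\Lambda(k,\delta)$. □

**Proof of Theorem 3.** Now $K\le Ck^{16}$ and $m\le C\log k$. By (16) and the definition of $Q$, it suffices to show that, for a uniformly random $f$, $\xi(F,K)$ is bounded by a constant with probability at least $1-1/k$. The estimator of Theorem 2 is then run with this constant as $\xi$.

Fix a starting state and a binary string of length $\alpha(m+1)$. Explore the machine breadth first, using the string to decide which edges to reveal, and stop if more than $m+1$ states are found. Each revealed edge leads to a state already found with conditional probability at most $(m+1)/k$. Every trace of a short word arises from such an exploration, and its excess is the number of these returns. Hence

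$$\Pr\{\xi(F,K)\ge j\}\le k\,4^{\alpha(m+1)}\Big(\frac{m+1}k\Big)^j\le k^C\Big(\frac{C\log k}k\Big)^j.$$

For a suitable constant $j$, this is at most $1/k$ for all large $k$. For the remaining $k$, (3) is already a constant bound. □

## 4. Discussion

Weinberger and Feder (1994) asked for a process close to every FS process. Theorem 1 gives one that can be computed in nearly linear time. For typical parameters, it becomes close to a $k$-state source after $k^{O(\log\log k)}$ symbols. No bound involves a hitting time or a mixing time: a region that the source first enters after an exponentially long wait is learned when it is entered. The process $U$ is a mixture, and so is not finite-state-generated in their sense.

The exceptional parameters are unavoidable if noisy parities are hard to learn. We recall the reduction of Kearns et al. (1994), adapted to redundancy. An example consists of $d$ uniform bits followed by the parity of a secret subset of them, flipped with probability $\frac14$. A concatenation of independent examples is a binary FS source with $2d+2$ states.

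Suppose that a polynomial-time process had redundancy at most $\frac k2\log n+g(k)$ for all binary sources. Then a number of examples polynomial in $d$ and $g(2d+2)$ would bring the redundancy per example below $10^{-4}$. Whenever the process gives the true parity probability at most $\frac12$, its conditional divergence at that label exceeds $\frac16$. If we stop before a uniformly chosen example, then with probability at least $0.99$ the process predicts the parity correctly on at least 94% of all inputs. Majority votes over random pairs of inputs that differ in one coordinate recover the secret. Thus the bound of Theorem 1(a), if valid for all parameters, would solve noisy parity in time $d^{O(\log\log d)}$.

Two limitations remain. The exponents are large and grow with $\lambda$, so the construction is not a practical compressor. Also, we have not obtained a polynomial bound for every machine. The factor $\log\log k$ has a single source, the number $(m+1)^\xi$ of ways to close the cycles of a trace. The number of instants lost in Theorem 2 is already polynomial. Whether the computation can always be made polynomial as well is open.

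## Appendix

**Proof of (4).** Put $\varphi(x)=\Gamma(x+\frac12)/\Gamma(x)$. If $p$ is Dirichlet with parameters $\nu_a$ of sum $\nu$, then $E\sqrt{p(a)}=\varphi(\nu_a)/\varphi(\nu)$.

We need the inequality $\varphi(x)^2>x-\frac14$ for $x\ge\frac12$ (Watson, 1959). To verify it, let $\chi(x)=\varphi(x)^2/(x-\frac14)$. Then

$$\frac{\chi(x+1)}{\chi(x)}=\frac{x^3+\frac34x^2-\frac1{16}}{x^3+\frac34x^2}<1,$$

and $\chi(x)\to1$ as $x\to\infty$. Hence $\chi(x)>1$.

Since $\varphi(x)\varphi(x+\frac12)=x$, it follows that $\varphi(x)^2<x^2/(x+\frac14)\le x-\frac16$ for $x\ge\frac12$. As $\alpha\ge2$,

$$\sum_a\frac{\varphi(\nu_a)^2}{\varphi(\nu)^2}\le\frac{\nu-\frac13}{\nu-\frac14}\le1-\frac1{12\nu}.\qquad\square$$
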